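# Lipschitz Images of Ellipsoids and the Type-1 Integral with an Application to Besov Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one compact ellipsoid in $\ell^2$ can be mapped onto another by a Lipschitz map, and find that metric entropy is the only obstruction. Up to absolute constants, the optimal Lipschitz constant is the least rescaling that brings the type-1 integral of the target below that of the source. No assumption is made on the dimension or on the semi-axes. For ellipsoids satisfying a doubling condition we determine all Lipschitz images of subsets, which gives a converse to Talagrand's ellipsoid theorem, and we show that this description fails for every other ellipsoid. Two consequences follow. The minimax risk of ellipsoids is not monotone under Lipschitz surjections, although it is preserved up to constants when they exist in both directions. A Besov body with indices $(p,q)$ is a Lipschitz image of the Sobolev ellipsoid of the same smoothness exactly when $q\le 2$.

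## 1 Introduction

There are two ways to say that one compact set is larger than another. A numerical invariant, such as metric entropy, may take larger values on it. Or it may admit a Lipschitz map onto the other set. Such a map carries coverings to coverings, so the second comparison implies the first up to a change of scale. The converse asks for much more, since covering numbers record one number per scale while a map has to respect all pairwise distances at once. This paper studies the converse for ellipsoids.

Throughout, $\mu=\{\mu_n\}_{n\in\mathbb N^*}$ and $\nu=\{\nu_n\}_{n\in\mathbb N^*}$ are non-increasing sequences that tend to zero and have a positive first term. The ellipsoid with semi-axes $\mu$ is
$$
\mathcal E_\mu:=\Big\{x\in\ell^2 \;\Big|\; \sum_n x_n^2/\mu_n^2\le 1\Big\},
$$
where $x_n=0$ is required if $\mu_n=0$. Allard [1] distinguishes two descriptions of its size. The pointwise one is the counting function $M_\mu(\varepsilon):=|\{n\mid \mu_n\ge\varepsilon\}|$. The averaged one consists of the type-$\tau$ integrals $\int_\varepsilon^\infty M_\mu(u)u^{-\tau}\,du$. We mainly need the type-1 integral
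$$
I_\mu(\varepsilon):=\int_\varepsilon^\infty\frac{M_\mu(u)}{u}\,du=\sum_n\ln_+\frac{\mu_n}{\varepsilon}=\max_n\; n\ln_+\frac{\bar\mu_n}{\varepsilon},
\qquad \bar\mu_n:=(\mu_1\cdots\mu_n)^{1/n}. \tag{1}
$$
In [1] the averaged description is preferred because it governs the asymptotics of metric entropy and minimax risk.

The pointwise description, however, has a geometric meaning. The inequality $M_\nu\le M_\mu$ holds exactly when a linear contraction maps $\mathcal E_\mu$ onto $\mathcal E_\nu$. Is the weaker inequality $I_\nu\le I_\mu$ also witnessed by a map?

Section 2 shows that it is, and that the Lipschitz constant of the map is bounded by an absolute constant. This is our main result. Section 3 replaces the target by an arbitrary compact metric space. Section 4 describes how the minimax risk behaves under Lipschitz maps, and Section 5 treats the Sobolev ellipsoid. Examples are listed in Appendix A, and complete proofs are in Appendices B and C.

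**Notation and terminology.** The sets $\mathbb N$ and $\mathbb N^*$ start at $0$ and $1$, respectively, and $\ln_+=\max\{\ln,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball of the space at hand, and $\omega_n$ for its volume in $\mathbb R^n$. General metrics are denoted by $\varrho$. The metric entropy $H(\varepsilon;\mathcal K)$ of $\mathcal K\subset\ell^2$ is the natural logarithm of the least number of closed $\varepsilon$-balls covering $\mathcal K$. A map $g$, continuous or not, is *non-contracting* if $\varrho(g(y),g(y'))\ge\varrho(y,y')$ for all $y,y'$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Lipschitz Surjections and Type-1 Integral

We measure the cost of mapping one space onto another as follows.

**Definition 1.** For non-empty compact metric spaces $X$ and $Y$, let $\Lambda(X,Y)\in[0,\infty]$ be the infimum of all $L$ for which some subset of $X$ admits an $L$-Lipschitz map onto $Y$.

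Such a map exists if and only if there is a map $g\colon Y\to X$ with $\varrho(y,y')\le L\,\varrho(g(y),g(y'))$ for all $y,y'$. If $X,Y\subset\ell^2$ and $Y$ is convex, the subset can be taken to be all of $X$. Indeed, one extends the map by Kirszbraun's theorem and composes it with the nearest-point projection onto $Y$.

The two descriptions of size give two ways to compare ellipsoids:
$$
L_{\rm pt}(\mu,\nu):=\inf\{L>0\mid M_\nu(L\varepsilon)\le M_\mu(\varepsilon)\text{ for all }\varepsilon>0\}=\sup_{n:\,\nu_n>0}\frac{\nu_n}{\mu_n},
$$
$$
L_{\rm av}(\mu,\nu):=\inf\{L>0\mid I_\nu(L\varepsilon)\le I_\mu(\varepsilon)\text{ for all }\varepsilon>0\}=\sup_{n:\,\nu_n>0}\frac{\bar\nu_n}{\bar\mu_n}. \tag{2}
$$
The last equality is checked in Appendix B.1.

**Theorem 2.** *For all $\mu$ and $\nu$,*
$$
\frac{1}{3\sqrt2}\,L_{\rm av}(\mu,\nu)\;\le\;\Lambda(\mathcal E_\mu,\mathcal E_\nu)\;\le\;540\,L_{\rm av}(\mu,\nu). \tag{3}
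$$
*In particular, the following are equivalent.*

*(a) There is a Lipschitz map from $\mathcal E_\mu$ onto $\mathcal E_\nu$.*

*(b) There is $C>0$ such that $H(C\varepsilon;\mathcal E_\nu)\le H(\varepsilon;\mathcal E_\mu)$ for all $\varepsilon>0$.*

*(c) There is $C>0$ such that $\nu_1\cdots\nu_n\le C^n\mu_1\cdots\mu_n$ for all $n$.*

*Proof sketch.* The lower bound compares covering numbers. For the upper bound, Horn's theorem provides a triangular matrix $T$ with diagonal $\nu$ such that $T(B)$ fits into $\mathcal E_\mu$. We move each $y\in\mathcal E_\nu$ into a multiple of $T(B)$, block by block, by adding a point of a separated set. The point chosen in one block also encodes the scale of the set used in the next. This makes the resulting map non-contracting and prevents losses from accumulating. See Appendix B.1. ∎

We have not tried to optimize the constants. The maps in Theorem 2 must in general fold the ellipsoid, because injective maps do no better than linear ones.

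**Proposition 3.** *If $f\colon\mathcal E_\mu\to\mathcal E_\nu$ is $L$-Lipschitz and has a continuous right inverse $g$, then $L\ge L_{\rm pt}(\mu,\nu)$. This applies to every Lipschitz bijection.*

*Proof.* The sphere of radius $\nu_n$ in the first $n$ coordinates lies in $\mathcal E_\nu$. By the Borsuk–Ulam theorem it contains a point $y$ such that $g(y)$ and $g(-y)$ agree in their first $n-1$ coordinates. Hence $2\nu_n\le L\|g(y)-g(-y)\|\le 2L\mu_n$. A Lipschitz bijection has a continuous inverse by compactness. ∎

For example, let
$$
\mu_n=e^{-n^2+(-1)^n n},\qquad \nu_n=e^{-n^2}.
$$
Then $L_{\rm av}\le e$ and $L_{\rm pt}=\infty$ in both directions. Each of these ellipsoids is a Lipschitz image of the other, yet in neither direction is there a bounded linear surjection or a Lipschitz bijection.

We now place Theorem 2 among earlier results. The linear criterion is classical; see, e.g., [15]. The equivalence of (b) and (c) goes back to Mityagin's entropy bounds [14], and (a) implies (b) for elementary reasons. What is new is that (c) implies (a), with a constant independent of the dimension.

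The closest geometric result that we know is due to Guth [7]. It characterizes length-expanding embeddings between $n$-dimensional boxes by products of their *shortest* sides. The construction folds repeatedly, and its constants depend on $n$. The case of a ball as target is related to Laczkovich's problem on Lipschitz images of sets of positive measure in $\mathbb R^n$, recently solved by Gáspár [6]. That problem involves a single volume condition, whereas (c) couples volumes in all dimensions. Petrova and Wojtaszczyk [16] relate entropy to *approximation* by Lipschitz images of finite-dimensional balls.

Two ideas in our proof are borrowed. Cancelling the off-diagonal part of a triangular matrix modulo a discrete set is Tomlinson–Harashima precoding [19, 8]. It has been combined with triangular decompositions of prescribed diagonal in transceiver design [12]. The slowly varying scales that we use resemble the frequency envelopes of dispersive PDE.

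## 3 Lipschitz Images and Chaining

Once the target is no longer an ellipsoid, entropy is not the only obstruction. A point of $\mathcal E_\mu$ cannot be hard to approximate at every scale, and Lipschitz images inherit this property. To quantify it, set $\varepsilon_j:=2^{-j}\mu_1$ for $j\in\mathbb N$.

**Definition 4.** For a non-empty compact metric space $X$, let
$$
\Gamma_\mu(X):=\inf\;\sup_{x\in X}\Big(\sum_{j\in\mathbb N}\frac{\operatorname{dist}(x,S_j)^2}{\varepsilon_j^2}\Big)^{1/2}, \tag{4}
$$
where the infimum runs over non-empty sets $S_j\subseteq X$ with $\ln|S_j|\le I_\mu(\varepsilon_j)$.

With a supremum over $j$ in place of the sum, (4) would merely compare the entropy of $X$ with $I_\mu$. Whether (4) captures all obstructions depends on the following property.

> **Doubling Condition (DC).** There is $\kappa\in\mathbb N^*$ such that $M_\mu(2^{-\kappa}\varepsilon)\ge 2M_\mu(\varepsilon)$ for all $\varepsilon>0$. Equivalently, $\mu_{2n}\ge2^{-\kappa}\mu_n$ for all $n$.

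Under the regularity condition $({\rm RC})_b$ of [1] one has $M_\mu(\varepsilon/2)/M_\mu(\varepsilon)\to2^b$ as $\varepsilon\to0$. In that setting, (DC) holds exactly when $b\in(0,\infty]$.

**Theorem 5.** *(i) If $\mu$ satisfies (DC), then for every non-empty compact metric space $X$,*
$$
\Lambda(\mathcal E_\mu,X)\asymp\Gamma_\mu(X),
$$
*with constants depending only on $\kappa$.*

*(ii) If $\mu$ does not satisfy (DC), there is a compact ultrametric space $X$ with $\Gamma_\mu(X)<\infty$ and $\Lambda(\mathcal E_\mu,X)=\infty$.*

*Proof sketch.* In (i), we bound $\Gamma_\mu$ by constructing nets for $\mathcal E_\mu$ and pushing them forward. Conversely, we write the successive approximations of a point into disjoint blocks of coordinates, using spherical codes. In (ii), the failure of (DC) gives long ranges of scales on which $\mathcal E_\mu$ has almost constant dimension. There the Brunn–Minkowski inequality forces the gaps of a Cantor set to add up in $\ell^1$, while (4) charges them only in $\ell^2$. Appendix B.2 contains both arguments. ∎

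Theorems 2 and 5 address different regimes. Under (DC) one has $\bar\mu_n\le(2e)^\kappa\mu_n$, so nonlinear maps reach no new ellipsoids, although they do reach other new sets (Section 5). Without (DC), Theorem 2 still decides which ellipsoids are images, but we have no criterion for general targets.

For polynomial decay, the bound $\Gamma_\mu\le C\Lambda$ is essentially Talagrand's ellipsoid theorem [17, 18]. The auxiliary ellipsoids in our proof of it are close to those of van Handel [21]. Our additions are the converse and its exact range of validity.

Balka and Keleti [2, Question 1.1] ask for a description of the Lipschitz images of subsets of a given compact space. They prove that every compact space whose upper box dimension is below the Hausdorff dimension of the source is such an image. Theorem 5 answers their question for doubling ellipsoids, including for infinite-dimensional targets.

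## 4 Lipschitz Images and Minimax Risk

Let $R_\sigma(\mathcal K):=\inf_{\hat x}\sup_{x\in\mathcal K}\mathbb E\|\hat x(x+\sigma\xi)-x\|^2$, where $\xi$ has independent standard normal coordinates and $\hat x$ ranges over measurable estimators. This is the second measure of compactness studied in [1]. The next theorem shows that it orders ellipsoids differently from metric entropy.

**Theorem 6.** *(i) For all $\mu$ and $\sigma>0$, with absolute constants,*
$$
\sup\{R_\sigma(\mathcal E_\nu)\mid\Lambda(\mathcal E_\mu,\mathcal E_\nu)\le1\}\asymp R_\sigma(\mathcal E_{\bar\mu}).
$$

*(ii) There are $\mu,\nu$ such that $\mathcal E_\nu$ is a Lipschitz image of $\mathcal E_\mu$ and $\limsup_{\sigma\to0}R_\sigma(\mathcal E_\nu)/R_\sigma(\mathcal E_\mu)=\infty$.*

*(iii) If each of $\mathcal E_\mu,\mathcal E_\nu$ is an $L$-Lipschitz image of the other, then $R_\sigma(\mathcal E_\nu)\le CL^6R_\sigma(\mathcal E_\mu)$ for all $\sigma>0$, with an absolute constant $C$.*

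*Proof sketch.* We combine Theorem 2 with the classical order of the minimax risk [5]. The supremum in (i) is attained, up to a constant, by a finite-dimensional ball. See Appendix B.3. ∎

This agrees with the formula of [1, Section 3] for the linear risk, which involves the integrals of types 2 and 3. For every $\tau>1$,
$$
(1-2^{1-\tau})\,M_\mu(2\varepsilon)\le(\tau-1)\,\varepsilon^{\tau-1}\int_\varepsilon^\infty\frac{M_\mu(u)}{u^\tau}\,du\le M_\mu(\varepsilon).
$$
Up to constants, these integrals are thus pointwise quantities. Only at $\tau=1$ can one very long semi-axis make up for many short ones.

## 5 Sobolev Ellipsoids and Besov Bodies

Let $k,d\in\mathbb N^*$ and let $\Omega\subset\mathbb R^d$ be non-empty, bounded and open. As in [1, Section 5], the Sobolev ellipsoid $\mathcal E^{\rm Sob}_{d,k}$ has semi-axes $(1+\lambda_n^k)^{-1/2}$, where the $\lambda_n$ are the Dirichlet eigenvalues of $\Omega$. By Weyl's law these semi-axes are of order $n^{-s}$, where $s:=k/d$. Hence (DC) holds, and (4) reduces to Talagrand's functional
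$$
\gamma_{1/s,2}(X):=\inf\;\sup_{x\in X}\Big(\sum_{i\in\mathbb N}4^{is}\operatorname{dist}(x,T_i)^2\Big)^{1/2},
$$
where $T_i\subseteq X$, $|T_0|=1$ and $|T_i|\le2^{2^i}$.

We test this criterion on Besov bodies. Split $x\in\ell^2$ into consecutive blocks $x_{[l]}\in\mathbb R^{2^l}$, $l\in\mathbb N$, and for $p,q\in[1,\infty]$ set
$$
\mathcal B^s_{p,q}:=\Big\{x\;\Big|\;\big\|\{2^{l(s+1/2-1/p)}\|x_{[l]}\|_p\}_{l}\big\|_{\ell^q}\le1\Big\}.
$$
This is the usual wavelet model for a Besov ball of smoothness $k$ in $d$ variables. For every $s>\max\{0,1/p-1/2\}$, it is known [4], [20, Section 8] that
$$
H(\varepsilon;\mathcal B^s_{p,q})\asymp\varepsilon^{-1/s},\qquad\text{as }\varepsilon\to0. \tag{5}
$$
The order of the entropy therefore does not distinguish any of these bodies from the Sobolev ellipsoid.

**Theorem 7.** *Let $s=k/d$.*

*(i) A non-empty compact convex set $\mathcal K\subset\ell^2$ is a Lipschitz image of $\mathcal E^{\rm Sob}_{d,k}$ if and only if $\gamma_{1/s,2}(\mathcal K)<\infty$.*

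*(ii) If $s>1/p-1/2$, then $\mathcal B^s_{p,q}$ is a Lipschitz image of $\mathcal E^{\rm Sob}_{d,k}$ if and only if $q\le2$.*

*Proof sketch.* Part (i) is Theorem 5 after a change of index. For $q\le2$ we build nets from (5), applied at two neighbouring smoothness values. For $q>2$, a point with random signs makes the chaining sum diverge in expectation. See Appendix B.4. ∎

The index $p$ has no influence on the answer. In particular, the sparse bodies with $p<2$ and $q\le2$ are Lipschitz images of the Sobolev ellipsoid. Their Kolmogorov widths decay more slowly than $n^{-s}$, so no bounded linear image of the ellipsoid even contains them. In contrast, the Hölder–Zygmund body $\mathcal B^s_{\infty,\infty}$ is not a Lipschitz image. Thus the entropy criterion of Theorem 2 does not extend to all convex targets.

## Appendix A Typical Examples

The largest $n$-dimensional ball onto which a linear contraction maps $\mathcal E_\mu$ has radius $\mu_n$. By Theorem 2, arbitrary 1-Lipschitz maps reach the radius $\bar\mu_n$, up to absolute constants. The table compares the two radii for fixed $a,c>0$, $\beta\in(0,1]$ and $A>1$.

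| $\mu_n$ | $\bar\mu_n$ | (DC) |
|---|---|---|
| $(A^{N-1},A^{-1},\dots,A^{-1})$ in $\mathbb R^N$ | $\bar\mu_N=1$ | fails |
| $\exp(-cn^\beta)$ | $\asymp\mu_n^{1/(1+\beta)}$ | fails |
| $n^{-a}$ | $\sim e^a\mu_n$ | holds |
| $(\ln(n+1))^{-a}$ | $\sim\mu_n$ | holds |

## Appendix B Proofs of Main Results

### B.1 Proof of Theorem 2

**The identity (2).** If $\bar\nu_n\le L\bar\mu_n$ for all $n$, then (1) gives $I_\nu(L\varepsilon)\le I_\mu(\varepsilon)$ for all $\varepsilon$. Conversely, assume the latter inequality. If $\mu_n>0$, the choice $\varepsilon=\mu_n$ yields
$$
n\ln\frac{\bar\nu_n}{L\mu_n}\le I_\nu(L\mu_n)\le I_\mu(\mu_n)=n\ln\frac{\bar\mu_n}{\mu_n},
$$
so $\bar\nu_n\le L\bar\mu_n$. If $\mu_n=0$, letting $\varepsilon\to0$ shows that $\nu_n=0$.

**The lower bound.** An $L$-Lipschitz map from a subset of $\mathcal E_\mu$ onto $\mathcal E_\nu$ extends to $\ell^2$ with the same constant. Hence $H(L\varepsilon;\mathcal E_\nu)\le H(\varepsilon;\mathcal E_\mu)$. By Lemma 8, this implies $I_\nu(L\varepsilon)\le I_\mu(\varepsilon/(3\sqrt2))$ for all $\varepsilon$, that is, $L_{\rm av}\le3\sqrt2\,L$. The same steps prove (a) ⇒ (b) ⇒ (c). It remains to prove the upper bound in (3), which gives (c) ⇒ (a).

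**Preparation.** By scaling, assume that $\bar\nu_n\le\bar\mu_n$ for all $n$. Fix $N$ with $\nu_N>0$, and let $\mathcal E_\nu^N\subset\mathbb R^N$ have semi-axes $\nu_1,\dots,\nu_N$. Put $\alpha_n:=\mu_n$ for $n<N$ and
$$
\alpha_N:=\frac{\nu_1\cdots\nu_N}{\mu_1\cdots\mu_{N-1}}\le\mu_N.
$$
Horn's theorem (Appendix C.1) gives a real lower triangular matrix $T$ with singular values $\alpha_1,\dots,\alpha_N$ and diagonal $\nu_1,\dots,\nu_N$. The set $T(B)$ is isometric to a subset of $\mathcal E_\mu$. We shall construct a non-contracting map $g\colon\mathcal E^N_\nu\to540\,T(B)$.

Divide $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_m$ as follows. Let $a_j$ be the value of $\nu$ at the first unused index, and let $J_j$ consist of all unused indices with $\nu_n>a_j/2$. Then $a_{j+1}\le a_j/2$. Write $y_{[j]}$ for the $j$-th block of a vector $y$, and $y_{[\ge j]}$ for its part in blocks $j,\dots,m$. The blocks $T_{jl}$ of $T$ vanish for $l>j$, and
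$$
\det T_{jj}\ge(a_j/2)^{|J_j|}.
$$

For each $j$ and $t>0$, apply Lemma 9 with $\rho=4a_jt$ and $A=56\,t\,T_{jj}$. This is allowed because $\det A\ge(7\rho)^{|J_j|}$. We obtain three disjoint sets $P_{-1}(j,t)$, $P_0(j,t)$, $P_1(j,t)$. Distinct points of their union are at distance at least $4a_jt$, and
$$
P_\beta(j,t)+168\,t\,T_{jj}(B)=\mathbb R^{J_j},\qquad\beta\in\{-1,0,1\}. \tag{6}
$$
These sets are fixed from now on.

**The scales attached to a point.** Let $y\in\mathcal E_\nu^N$ and put $u_j:=\|y_{[\ge j]}\|/a_j$. Then $u_j\le1$ and
$$
\sum_ju_j^2=\sum_l\|y_{[l]}\|^2\sum_{j\le l}a_j^{-2}\le\frac43\sum_l\frac{\|y_{[l]}\|^2}{a_l^2}\le\frac43.
$$
Let $t_j$ be the least integer power of $\sqrt2$ that is at least
$$
\max\Big\{2^{-(j-1)/2},\ \max_l2^{-|j-l|/2}u_l\Big\}.
$$
This maximum equals $1$ at $j=1$ and changes by a factor of at most $\sqrt2$ from $j$ to $j+1$. Therefore
$$
t_1=1,\qquad t_{j+1}=2^{\beta_j/2}t_j\ \text{ with }\beta_j\in\{-1,0,1\},\qquad\|y_{[\ge j]}\|\le a_jt_j. \tag{7}
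$$
We set $\beta_m:=0$. Since $t_j^2\le2^{-(j-1)}+2\sum_l2^{-|j-l|}u_l^2$, we also have
$$
\sum_jt_j^2\le2+2\cdot3\cdot\frac43=10. \tag{8}
$$

**Construction of the map.** By (6), we can choose $x_{[1]},\dots,x_{[m]}$ one after the other such that $\|x_{[j]}\|\le168\,t_j$ and
$$
p_{[j]}:=T_{jj}x_{[j]}+\sum_{l<j}T_{jl}x_{[l]}-y_{[j]}\in P_{\beta_j}(j,t_j).
$$
Define $g(y):=Tx=y+p$. By (8), $\|x\|\le168\sqrt{10}<540$, so $g(y)\in540\,T(B)$.

**The map is non-contracting.** Take a second point $y'$, and mark the objects attached to it by a prime. If $p=p'$, then $g(y)-g(y')=y-y'$. Otherwise let $j$ be the first index with $p_{[j]}\ne p'_{[j]}$.

We claim that $t_l=t'_l$ for all $l\le j$. This holds for $l=1$. If it holds for some $l<j$, then $p_{[l]}=p'_{[l]}$ lies in both $P_{\beta_l}(l,t_l)$ and $P_{\beta'_l}(l,t_l)$. Disjointness forces $\beta_l=\beta_l'$, and (7) gives $t_{l+1}=t'_{l+1}$.

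Consequently $p_{[j]}$ and $p'_{[j]}$ belong to the same separated set, and $\|p_{[j]}-p'_{[j]}\|\ge4a_jt_j$. By (7), $\|y_{[\ge j]}-y'_{[\ge j]}\|\le2a_jt_j$. Hence
$$
\|g(y)_{[j]}-g(y')_{[j]}\|\ge4a_jt_j-2a_jt_j\ge\|y_{[\ge j]}-y'_{[\ge j]}\|.
$$
In the blocks $l<j$, the vectors $g(y)-g(y')$ and $y-y'$ coincide. Summing squares gives $\|g(y)-g(y')\|\ge\|y-y'\|$.

**Passage to the limit.** If $\nu$ has finitely many non-zero terms, we are done. Otherwise let $\Pi_N$ be the projection onto the first $N$ coordinates. Composing the above map with $\Pi_N$, an isometry and a dilation, we obtain maps $g_N\colon\mathcal E_\nu\to\mathcal E_\mu$ with
$$
\|\Pi_N(y-y')\|\le540\,\|g_N(y)-g_N(y')\|.
$$
Since $\mathcal E_\mu$ is compact, Tychonoff's theorem gives a cluster point $g_\infty$ of $\{g_N\}$ for pointwise convergence. It satisfies $\|y-y'\|\le540\,\|g_\infty(y)-g_\infty(y')\|$ for all $y,y'$. Thus $\Lambda(\mathcal E_\mu,\mathcal E_\nu)\le540$. ∎

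### B.2 Proof of Theorem 5

Write $M=M_\mu$ and $I=I_\mu$. Under (DC), integration and summation of a geometric series give
$$
I(\varepsilon_{j+\kappa})\ge2I(\varepsilon_j),\qquad I(\varepsilon_j)\le\sum_{l\le j}M(\varepsilon_l)\le2\kappa M(\varepsilon_j). \tag{9}
$$

**Part (i): upper bound on $\Lambda$.** Take sets $S_j$ as in Definition 4 for which the supremum in (4) has a finite value $G$. Let $\pi_j(x)$ be a point of $S_j$ nearest to $x$. Then $\pi_j(x)\to x$, and $S_0$ is a single point because $I(\varepsilon_0)=0$.

For $j\ge1$ put $D_j:=32\kappa M(\varepsilon_j)$, so that $D_j\ge16\ln|S_j|$ by (9). Two independent normalized sign vectors in $\mathbb R^{D_j}$ have inner product above $1/2$ with probability at most $e^{-D_j/8}$. A union bound therefore gives unit vectors $v_j(z)\in\mathbb R^{D_j}$, $z\in S_j$, with pairwise inner products at most $1/2$.

Divide $\mathbb N^*$ into consecutive blocks of sizes $D_1,D_2,\dots$. By (9) and (DC), there is $\theta>0$, depending only on $\kappa$, such that
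$$
D_1+\dots+D_j\le64\kappa^2M(\varepsilon_j)\le M(\theta\varepsilon_j).
$$
Thus $\mu_n\ge\theta\varepsilon_j$ on the $j$-th block. Define
$$
g(x)_{[j]}:=\operatorname{dist}(x,S_{j-1})\;v_j(\pi_j(x)),\qquad j\ge1.
$$
Then $g(x)\in(2G/\theta)\,\mathcal E_\mu$. For $x\ne x'$, let $j\ge1$ be the first index with $\pi_j(x)\ne\pi_j(x')$, and let $r,r'$ be the distances from $x,x'$ to $S_{j-1}$. Since $\pi_{j-1}(x)=\pi_{j-1}(x')$, we have $\varrho(x,x')\le r+r'$. On the other hand,
$$
\|g(x)-g(x')\|^2\ge r^2+r'^2-rr'\ge(r+r')^2/4.
$$
It follows that $\Lambda(\mathcal E_\mu,X)\le4G/\theta$.

**Part (i): upper bound on $\Gamma_\mu$.** Introduce the norms
$$
N_j(x)^2:=\sum_n\frac{x_n^2}{\mu_n^2}\min\Big\{\frac{\mu_n^2}{\varepsilon_j^2},\frac{\varepsilon_j^2}{\mu_n^2}\Big\},\qquad j\in\mathbb N.
$$
For $x\in\mathcal E_\mu$ we have $N_j(x)\le1$, and summing two geometric series gives $\sum_jN_j(x)^2\le8/3$. The unit ball of $N_j$ is the ellipsoid with semi-axes $\varepsilon_j\max\{1,\mu_n^2/\varepsilon_j^2\}$. By Lemma 8, it is covered by balls of radius $\sqrt2\,\varepsilon_j$ whose centres form a set $Z_j$ with $\ln|Z_j|\le2I(\varepsilon_{j+1})$.

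Let $W_j:=\bigcup_{i=0}^j2^{-i}Z_j$. For $x\in\mathcal E_\mu$, take the largest $i\le j$ with $N_j(x)\le2^{-i}$. Approximating $2^ix$ from $Z_j$ gives
$$
\operatorname{dist}(x,W_j)\le\sqrt2\,\varepsilon_j\max\{2N_j(x),2^{-j}\}, \tag{10}
$$
and hence $\sum_j\operatorname{dist}(x,W_j)^2/\varepsilon_j^2\le24$. Since $I(\varepsilon_{j+1})\ge(j+1)\ln2\ge\ln(j+1)$, we get from (9) that
$$
\ln|W_j|\le3I(\varepsilon_{j+1})\le I(\varepsilon_{j+h}),\qquad h:=2\kappa+1.
$$

Now let $f$ be an $L$-Lipschitz map from $F\subseteq\mathcal E_\mu$ onto $X$. Extending $f$ by continuity, we may assume that $F$ is compact. Replace each point of $W_j$ by a nearest point of $F$, which at most doubles its distance to any $x\in F$. Let $S_{j+h}$ be the image of the resulting set under $f$, and let $S_0,\dots,S_{h-1}$ be single points. As $\operatorname{diam}X\le2L\mu_1$,
$$
\Gamma_\mu(X)^2\le4L^2\Big(\sum_{j<h}4^j+24\cdot4^h\Big)\le100\cdot4^hL^2.
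$$

**Part (ii): construction of $X$.** Suppose that (DC) fails. Then for each $\ell\in\mathbb N^*$ there is $j\in\mathbb N$ with
$$
M(\varepsilon_{j+\ell})\le(1+1/\ell)\,M(\varepsilon_j). \tag{11}
$$
Indeed, otherwise $M(\varepsilon_{j+\ell^2})\ge2M(\varepsilon_j)$ for all $j$, and (DC) holds with $\kappa=\ell^2+1$.

For $m\in\mathbb N^*$, choose $j_m$ satisfying (11) with $\ell=2m^4$. Put
$$
t_j:=\max\{m^{-3}\mid j_m\le j\le j_m+m^4\},\qquad r_j:=\sum_{l\ge j}\varepsilon_lt_l,
$$
where $\max\emptyset=0$. Then $\sum_jt_j^2\le\sum_m(m^4+1)m^{-6}<\infty$. Moreover $0<r_j\le2\varepsilon_j$, and the sequence $r_j/\varepsilon_j=\sum_{i\ge0}2^{-i}t_{j+i}$ is square-summable.

The integers $b_j:=\lfloor I(\varepsilon_j)/\ln2\rfloor$ increase strictly from $b_0=0$. Let $X:=\{0,1\}^{\mathbb N^*}$. Give two distinct sequences the distance $r_j$, where $j$ is the largest index such that their first $b_j$ digits agree. This makes $X$ a compact ultrametric space.

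Fixing the first $b_j$ digits divides $X$ into $Q_j:=2^{b_j}$ cells of level $j$. Each has diameter at most $r_j$, and different ones are at distance at least $r_j$. Taking one point from each cell as $S_j$ shows that $\Gamma_\mu(X)<\infty$.

**Part (ii): the volume obstruction.** Suppose that $g\colon X\to L\mathcal E_\mu$ is non-contracting. Take any $m$ with $4L\,2^{-m^4}\le m^{-3}$, and write
$$
i:=j_m,\qquad k:=i+m^4,\qquad\ell:=2m^4,\qquad n:=M(\varepsilon_{i+\ell}).
$$
The projection $\Pi_n$ onto the first $n$ coordinates shortens distances in $L\mathcal E_\mu$ by at most
$$
2L\mu_{n+1}\le2L\,2^{-m^4}\varepsilon_k\le r_k/2.
$$
For a cell $P$ of level $j\le k$, let $U(P)\subset\mathbb R^n$ be the open $r_j/4$-neighbourhood of $\Pi_ng(P)$. By the last estimate, these sets are pairwise disjoint at each level. Define
$$
w_j:=\Big(\frac{Q_j}{\omega_n}\,\min_{P\text{ of level }j}\operatorname{vol}U(P)\Big)^{1/n}.
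$$

Let $j<k$. A cell $P$ of level $j$ contains $Q_{j+1}/Q_j$ cells $P'$ of level $j+1$. Since $r_j-r_{j+1}=\varepsilon_jt_j$,
$$
U(P)\supseteq\Big(\bigcup_{P'}U(P')\Big)+\frac{\varepsilon_jt_j}{4}\,B.
$$
By (1), $Q_j\ge\frac12(\bar\mu_n/\varepsilon_j)^n$. The Brunn–Minkowski inequality therefore gives
$$
w_j\ge w_{j+1}+Q_j^{1/n}\,\frac{\varepsilon_jt_j}4\ge w_{j+1}+\frac{\bar\mu_nt_j}8.
$$
Summing over $i\le j<k$, where $t_j\ge m^{-3}$, we obtain $w_i\ge m\bar\mu_n/8$.

On the other hand, all sets $U(P)$ of level $i$ lie in the ellipsoid with semi-axes $(L+1)\max\{\mu_l,\varepsilon_i\}$, $l\le n$. By (11), at most $n/\ell$ of the numbers $\mu_1,\dots,\mu_n$ are below $\varepsilon_i$, and all of them are at least $2^{-\ell}\varepsilon_i$. Thus $w_i\le2(L+1)\bar\mu_n$.

We conclude that $m\le16(L+1)$, which is false for large $m$. Hence $\Lambda(\mathcal E_\mu,X)=\infty$. ∎

### B.3 Proof of Theorem 6

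We use the classical estimate, with absolute constants,
$$
R_\sigma(\mathcal E_\mu)\asymp\sup_n\min\{n\sigma^2,\mu_n^2\}. \tag{12}
$$
The upper bound is attained by keeping the coordinates with $n\sigma^2\le\mu_n^2$. For the lower bound, $\mathcal E_\mu$ contains the cube $[-a,a]^n$ with $a=\mu_n/\sqrt n$. The minimax risk of this cube is at least a constant times $n\min\{\sigma^2,a^2\}$ [5].

(i) If $\Lambda(\mathcal E_\mu,\mathcal E_\nu)\le1$, Theorem 2 gives $\nu_n\le\bar\nu_n\le3\sqrt2\,\bar\mu_n$. Conversely, Theorem 2 shows that the $n$-dimensional ball of radius $\bar\mu_n/540$ is admissible whenever $\bar\mu_n>0$. Both inequalities now follow from (12).

(ii) Let $n_0=0$ and $n_i=i!$, and put $\ell_i:=n_i-n_{i-1}$. On the block $n_{i-1}<n\le n_i$, let $\nu$ be constant equal to $a_i$, and let $\mu$ take the values
$$
a_i\,i^{\ell_i-1},\ a_i/i,\ \dots,\ a_i/i.
$$
Choose $a_i\to0$ so fast that both sequences are non-increasing. Then $\bar\nu_n\le\bar\mu_n$ for all $n$, so Theorem 2 applies. For $i\ge3$ and $\sigma^2=a_i^2/n_i$, the right-hand side of (12) is at least $a_i^2$ for $\nu$. For $\mu$ it is at most $\max\{(n_{i-1}+1)\sigma^2,a_i^2/i^2\}\le2a_i^2/i$.

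(iii) Comparing diameters shows that $L\ge1$. With $K:=3\sqrt2\,L$, we have $\bar\nu_n\le K\bar\mu_n$ and $\bar\mu_n\le K\bar\nu_n$. If $\nu_{2n}>0$, then
$$
\nu_{2n}\le\frac{\bar\nu_{2n}^2}{\bar\nu_n}\le K^3\,\frac{\bar\mu_{2n}^2}{\bar\mu_n}=K^3(\mu_{n+1}\cdots\mu_{2n})^{1/n}\le K^3\mu_{n+1}.
$$
Together with $\nu_1\le K\mu_1$, this gives $\nu_n\le K^3\mu_{\lceil n/2\rceil}$ for all $n$. The claim follows from (12). ∎

### B.4 Proof of Theorem 7

**Part (i).** By Theorem 5 and the remark after Definition 1, it suffices to show that $\Gamma_\mu$ and $\gamma_{1/s,2}$ are finite simultaneously. Here $I_\mu(\varepsilon_j)\asymp2^{j/s}$ for $j\ge1$.

Given $\{T_i\}$, let $S_j:=T_{i(j)}$, where $i(j)$ is the largest $i$ with $2^i\ln2\le I_\mu(\varepsilon_j)$. Given $\{S_j\}$, let $T_i:=S_{j(i)}$, where $j(i)$ is the largest $j$ with $I_\mu(\varepsilon_j)\le2^i\ln2$. In both cases we use single points for finitely many initial indices. Since $i(j)=j/s+O(1)$ and $j(i)=si+O(1)$, corresponding weights are comparable and each set is used a bounded number of times. This proves (i).

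**Part (ii) for $q\le2$.** Fix $\delta>0$ with $s-\delta>\max\{0,1/p-1/2\}$, and put
$$
u_l(x):=2^{l(s+1/2-1/p)}\|x_{[l]}\|_p,\qquad N_i(x):=\sup_l2^{-\delta|l-i|}u_l(x).
$$
On $\mathcal B^s_{p,q}$ we have $\sum_lu_l^2\le1$. Hence $N_i\le1$ and $\sum_iN_i^2\le C$, where $C$ denotes constants independent of $x$ and $i$. Separating the blocks $l\le i$ from the blocks $l>i$ gives
$$
\{N_i\le1\}\subseteq2^{\delta i}\,\mathcal B^{s+\delta}_{p,\infty}+2^{-\delta i}\,\mathcal B^{s-\delta}_{p,\infty}.
$$
By (5), each summand is covered by $2^{2^i}$ balls of radius $C2^{-is}$. So $\{N_i\le1\}$ is covered by $2^{2^{i+1}}$ balls of radius $2C2^{-is}$.

Taking $i+1$ dyadic dilates of the centres, as in (10), we obtain a set $W_i$ with $|W_i|\le2^{2^{i+2}}$ and
$$
2^{is}\operatorname{dist}(x,W_i)\le2C\max\{2N_i(x),2^{-i}\},\qquad x\in\mathcal B^s_{p,q}.
$$
Let $T_{i+2}$ be the nearest-point projection of $W_i$ onto $\mathcal B^s_{p,q}$, and let $T_0=T_1=\{0\}$. These sets show that $\gamma_{1/s,2}(\mathcal B^s_{p,q})<\infty$.

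**Part (ii) for $q>2$.** Choose $t_l>0$ with $\|t\|_{\ell^q}\le1$ and $\sum_lt_l^2=\infty$. Let $x$ have independent symmetric coordinates, equal to $\pm a_l$ in block $l$, where $a_l:=t_l2^{-l(s+1/2)}$. Then $x\in\mathcal B^s_{p,q}$.

For $z\in\mathbb R^{2^l}$ put $Y_z:=2\langle x_{[l]},z\rangle-\|z\|^2$, so that $\|x_{[l]}-z\|^2=2^la_l^2-Y_z$. The bound $\cosh u\le e^{u^2/2}$ gives $\mathbb E\exp(Y_z/(2a_l^2))\le1$. By Jensen's inequality, the maximum of $Y_z$ over a finite set $Z$ has expectation at most $2a_l^2\ln|Z|$.

Now let $|T_i|\le2^{2^i}$, and apply this with $l=i+2$ to the $l$-th blocks of the points of $T_i$. We get
$$
\mathbb E\operatorname{dist}(x,T_i)^2\ge a_l^2\,(2^l-2\ln|T_i|)\ge\tfrac12\,t_l^2\,4^{-ls}.
$$
Hence $\sum_i4^{is}\operatorname{dist}(x,T_i)^2$ has infinite expectation for every admissible $\{T_i\}$. Thus $\gamma_{1/s,2}(\mathcal B^s_{p,q})=\infty$, and part (i) completes the proof. ∎

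## Appendix C Auxiliary Results

### C.1 Three Classical Theorems

*Kirszbraun's theorem* ([13], [3, Chapter 1]). An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to an $L$-Lipschitz map on the whole space.

*Horn's theorem* ([10], [11, Section 3.6], [12]). Let $\alpha_1\ge\dots\ge\alpha_N>0$ and $\nu_1\ge\dots\ge\nu_N>0$ satisfy $\nu_1\cdots\nu_n\le\alpha_1\cdots\alpha_n$ for all $n\le N$, with equality for $n=N$. Then there is a real matrix with singular values $\alpha_n$ and eigenvalues $\nu_n$. By real Schur triangularization, it can be taken lower triangular with diagonal $\nu_1,\dots,\nu_N$ in this order.

*Haxell's theorem* [9]. Let the vertices of a finite graph with degrees at most $\Delta$, where $\Delta\ge1$, be partitioned into classes of size at least $2\Delta$. Then one can choose a vertex from each class so that no two chosen vertices are adjacent.

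### C.2 Coverings of Ellipsoids

The following volume bounds are standard; compare [14].

**Lemma 8.** *Let $\delta>0$, and let $\{a_n\}$ be a non-negative sequence with only finitely many terms above $\delta$. The ellipsoid $\mathcal E_a$, which need not be compact, satisfies*
$$
H(\sqrt2\,\delta;\mathcal E_a)\le\sum_{n:\,a_n>\delta}\ln\frac{3a_n}\delta.
$$
*Moreover, $I_\mu(\varepsilon)\le H(\varepsilon;\mathcal E_\mu)\le I_\mu(\varepsilon/(3\sqrt2))$ for all $\varepsilon>0$.*

*Proof.* Let $\mathcal E'$ be the projection of $\mathcal E_a$ onto the coordinates with $a_n>\delta$, and take a maximal $\delta$-separated subset of $\mathcal E'$. The open balls of radius $\delta/2$ around its points are disjoint and lie in $\frac32\mathcal E'$. So the subset has at most $\prod_{a_n>\delta}(3a_n/\delta)$ points, and it is a $\delta$-covering of $\mathcal E'$. The remaining coordinates of a point of $\mathcal E_a$ have norm at most $\delta$. This proves the first claim and the upper bound in the second.

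For the lower bound, project an $\varepsilon$-covering of $\mathcal E_\mu$ onto the first $M_\mu(\varepsilon)$ coordinates and compare volumes. ∎

### C.3 Separated Sets That Meet Every Translate of an Ellipsoid

**Lemma 9.** *Let $\rho>0$, and let $A$ be a real $D\times D$ matrix with $|\det A|\ge7\rho^D$. There are disjoint sets $P_{-1},P_0,P_1\subset\mathbb R^D$ such that distinct points of their union are at distance at least $\rho$, and $P_\beta+3A(B)=\mathbb R^D$ for each $\beta$.*

*Proof.* Put $K:=A(B)$ and take a maximal family of pairwise disjoint translates $z_i+K$. It is countable, and by maximality the sets $z_i+2K$ cover $\mathbb R^D$.

Join two distinct points of the grid $\eta\mathbb Z^D$ if their distance is less than $\rho$. As $\eta\to0$, the degree of this graph is $\Delta=(1+o(1))\,\omega_D\rho^D\eta^{-D}$. Every translate of $K$ contains at least $(7-o(1))\,\omega_D\rho^D\eta^{-D}$ grid points, uniformly in the translate. For small $\eta$, we can therefore split the grid points of each $z_i+K$ into three classes $V_{i,-1},V_{i,0},V_{i,1}$ of size at least $2\Delta$.

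For any finite collection of these classes, Haxell's theorem gives pairwise non-adjacent representatives. The classes are finite, so a diagonal argument gives pairwise non-adjacent points $p_{i,\beta}\in V_{i,\beta}$ for all $i$ and $\beta$ at once. Let $P_\beta:=\{p_{i,\beta}\}_i$. These sets are disjoint and their union is $\rho$-separated. Finally $z_i+2K\subseteq p_{i,\beta}+3K$, so $P_\beta+3K=\mathbb R^D$. ∎
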